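# MATCHING THE HIGH MOMENTS OF A RANDOM ROTATION THROUGH REPEATED RANDOM PERMUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze the operator that repeats two steps $L$ times: permute the $N$ coordinates uniformly at random, then apply a fixed real orthogonal transform. The transform must have a constant first row and entries of size $O(N^{-1/2})$, as the Walsh–Hadamard, cosine and Hartley transforms do. Let $N$ be large, $t\le cN$ and $L\ge C(1+\log d/\log(N/t))$. We prove that, conditionally on one event of probability at least $1-1/N$, every nonnegative polynomial of degree $t$ in the images of $d$ fixed vectors has the same expectation as under a uniformly random orthogonal matrix, within a factor $1\pm1/N$. For even $t\le N/\log N$, this number of rounds is optimal up to a constant. With a fast transform, $O(N\log N)$ operations therefore reach degree $N^{1-\gamma}$ for the whole matrix, for any fixed $\gamma>0$, and degree $cN$ for one vector. We give applications to distance preservation, to the secrecy of slightly noisy projections and to a proposal of Ji, Liu and Song. The constants are large, so the results are asymptotic.

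***Index Terms***— Random permutation, dimension reduction, Haar measure, orthogonal design, uncertainty principle, secure projection.

## 1. INTRODUCTION

A random projection replaces a signal $\mathbf x\in\mathbb R^N$ by a shorter vector $\Phi\mathbf x\in\mathbb R^M$. In the reference model, $\Phi$ consists of $M$ rescaled rows of an orthogonal matrix $\mathbf O$ drawn from the uniform (Haar) measure. This model preserves the distances among $Q$ points within a factor $1\pm\epsilon$ when $M=O(\epsilon^{-2}\log Q)$ [1, 2]. It also reveals nothing about its inputs except their inner products. Its drawback is a cost of $O(MN)$ operations per vector.

Many fast substitutes have followed the transform of Ailon and Chazelle [3]. Gan, Do and Tran [4] used one random permutation, one fast transform and subsampling. They proved distance preservation for $M=O(\epsilon^{-2}\log^3Q)$, observed that the operator performs much like a fully random one, and suggested using the permutation as a secret key. Later work used restricted isometries [5], repeated sign flips [6], Kac's walk [7] and permuted orthogonal products [8]. These analyses establish one geometric property at a time.

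Here we ask whether scrambling can reproduce the moments of the reference model itself, so that the properties they imply follow together. We consider

$$\Phi=\sqrt{N/M}\,\mathbf S\mathbf U,\qquad \mathbf U=\mathbf F\mathbf P_L\cdots\mathbf F\mathbf P_2\,\mathbf F\mathbf P_1, \tag{1}$$

where

- $\mathbf P_1,\dots,\mathbf P_L$ are independent uniform permutation matrices;
- $\mathbf F$ is a fixed real orthogonal matrix with a constant first row and entries of size $O(N^{-1/2})$;
- $\mathbf S$ keeps the first $M$ coordinates.

No random signs or phases are used. For large $N$, our main result provides a single event $\mathcal G$ of probability at least $1-1/N$ such that

$$\left(1-\tfrac1N\right)\mathbb E\,p(\mathbf O\mathbf X)\le\mathbb E[p(\mathbf U\mathbf X)\mid\mathcal G]\le\left(1+\tfrac1N\right)\mathbb E\,p(\mathbf O\mathbf X). \tag{2}$$

This holds for every fixed $N\times d$ matrix $\mathbf X$ and every nonnegative polynomial $p$ of degree at most $t\le cN$, provided that $L\ge C(1+\log d/\log(N/t))$. We prove a matching lower bound on $L$ for even $t\le N/\log N$, and we show that the conditioning cannot be dropped.

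Ensembles with property (2) are called relative-error designs, and the closest earlier work comes from quantum information. Harrow and Low [9] studied permutations and the Fourier transform on tensor powers through set partitions, a viewpoint that we also use. Ji, Liu and Song [10] proposed alternating permutations with the Walsh–Hadamard transform (WHT) as a pseudorandom operator, without a proof. The constructions analyzed in [11, 12, 13] contain an additional random Clifford matrix, and their guarantees require $t\ll\sqrt N$. The bounds in [14, 15] use a number of layers or rotations that grows at least linearly with $t$. To our knowledge, degree beyond $\sqrt N$ has not been reached before with $O(N\log N)$ operations.

Section 2 develops the inequalities for random permutations on which the argument rests. Section 3 proves the main theorem, Section 4 gives applications, and Section 5 concludes.

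## 2. INEQUALITIES FOR RANDOM PERMUTATIONS

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Let $\mathbf u=N^{-1/2}(1,\dots,1)^T$. For a uniform permutation $\pi$ of $[N]$, put $\mathbf P\mathbf e_i=\mathbf e_{\pi(i)}$ and

$$\bar{\mathbf P}=\mathbf P-\mathbb E\mathbf P=\mathbf P-\mathbf u\mathbf u^T.$$

We start with a variant of the inequality stated in [4, Theorem 1].

**Lemma 1.** *For fixed nonzero $\mathbf y,\mathbf z\in\mathbb R^N$ and $s>0$,*

$$\mathbb P\{|\langle\mathbf y,\bar{\mathbf P}\mathbf z\rangle|\ge s\}\le2\exp\left(-\frac{s^2}{8\|\mathbf y\|^2\|\mathbf z\|_\infty^2}\right).$$

*The roles of $\mathbf y$ and $\mathbf z$ on the right may be exchanged.*

*Proof.* The variable $\langle\mathbf y,\mathbf P\mathbf z\rangle$ has the law of $\sum_iy_iz_{\pi(i)}$. Order the indices so that $|y_i|$ decreases, and reveal $\pi(1),\pi(2),\dots$ in turn. Two choices of $\pi(i)$ can be coupled by a transposition with a later position. This changes the sum by at most $4|y_i|\|\mathbf z\|_\infty$, so the Azuma–Hoeffding inequality applies. The last assertion holds because $\mathbf P^T$ is also uniform. $\square$

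Our main tool concerns tensors. Let $\mathcal T_k\subset(\mathbb R^N)^{\otimes k}$ be the space of *traceless* tensors, which vanish when any two indices are set equal and summed. In particular, $\mathcal T_1=\mathbb R^N$. This space is preserved by $\mathbf V^{\otimes k}$ for every orthogonal $\mathbf V$. The operator $\Pi=\mathbb E\,\mathbf P^{\otimes k}$ is the orthogonal projection onto the tensors fixed by every $\mathbf P^{\otimes k}$.

For $T\subset[N]$, let $\mathcal E_T$ be the span of $\mathbf u$ and $\{\mathbf e_i:i\in T\}$. For a matrix $\mathbf V$, define

$$\beta_v(\mathbf V)=\max\{|\langle\mathbf y,\mathbf V\mathbf x\rangle|:\ \mathbf x\in\mathcal E_T,\ \mathbf y\in\mathcal E_{T'},\ \|\mathbf x\|=\|\mathbf y\|=1,\ |T|,|T'|\le v\}.$$

A small value of $\beta_v(\mathbf V)$ is an uncertainty principle for $\mathbf V$. The next theorem turns it into a contraction that is exponentially strong in the degree.

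**Theorem 1.** *Let $1\le k\le N$, and let $\mathbf V$ be orthogonal with $\beta_k(\mathbf V)\le K(k/N)^{0.45}$. Then*

$$\big\|\Pi\mathbf V^{\otimes k}\Pi|_{\mathcal T_k}\big\|\le(Ck/N)^{k/160},$$

*where $C$ depends only on $K$.*

*Proof.* The norm is at most 1, so we may assume that $\rho=k/N$ is below a small absolute constant. We must bound $\langle\psi',\mathbf V^{\otimes k}\psi\rangle$ for unit tensors $\psi,\psi'\in\mathcal T_k$ fixed by $\Pi$. The plan is to approximate each of them by a sum of pieces that involve at most $0.35k$ coordinates apiece.

An entry $\psi(i_1,\dots,i_k)$ depends only on the partition $\omega$ of $[k]$ that records which indices are equal. Denote this entry by $\psi(\omega)$. If $\omega$ has $v$ blocks, the corresponding entries have total squared mass

$$\mu(\omega)=(N)_v\,\psi(\omega)^2,\qquad (N)_v=N(N-1)\cdots(N-v+1).$$

*Step 1: blocks of size two are rare.* Let $B$ be a block of size two, and let $\omega_{BB'}$ result from merging it with another block $B'$. Taking the trace over $B$ gives

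$$(N-v+1)\psi(\omega)=-\sum_{B'\ne B}\psi(\omega_{BB'}).$$

Apply the Cauchy–Schwarz inequality with weights $|B'|+1$, whose sum is at most $2k$. This gives

$$\mu(\omega)\le\frac{2k}{N-k}\sum_{B'\ne B}\frac{\mu(\omega_{BB'})}{|B'|+1}. \tag{3}$$

Let $p_b$ be the total mass of partitions with exactly $b$ blocks of size two, and let $p_b=0$ for $b<0$. Sum (3) over these partitions and over the $b$ choices of $B$. A partition $\omega'$ on the right has $b-1$ or $b-2$ blocks of size two. It arises by choosing a pair inside one of its blocks $B''$ of size at least three, so its total weight in the sums is at most

$$\sum_{B''}\binom{|B''|}2\frac1{|B''|-1}\le\frac k2.$$

Hence $bp_b\le(2k^2/N)(p_{b-1}+p_{b-2})$. For $q(s)=\sum_{b\ge s}p_b$ and real $s\ge k/40$, it follows that $q(s)\le160\rho\,q(s-2)$. Starting at $s=k/20$, we can apply this at least $k/80$ times. Therefore

$$q(k/20)\le(160\rho)^{k/80}. \tag{4}$$

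Discard all entries whose partition has at least $k/20$ blocks of size two.

*Step 2: blocks of size one point along $\mathbf u$.* For a remaining tuple, let $I\subset[k]$ be the set of positions whose value occurs once. Let $T\subset[N]$ be the set of values that occur more than once. If there are $b<k/20$ blocks of size two, then

$$|T|\le b+(k-2b)/3\le0.35k.$$

By invariance, the remaining entries with given $(I,T)$ form a tensor $\xi_{I,T}\otimes\eta_{I,T}$. Here $\eta_{I,T}$ is the normalized indicator of the injective maps $I\to[N]\setminus T$. The factor $\xi_{I,T}$ is supported on tuples indexed by $[k]\setminus I$ whose set of values is exactly $T$. Thus $\sum_{I,T}\|\xi_{I,T}\|^2\le1$, and for fixed $I$ the $\xi_{I,T}$ are mutually orthogonal.

Decompose $\eta_{I,T}=\sum_{D\subset I}\eta_{I,T,D}$ orthogonally, by applying $\mathrm{Id}-\mathbf u\mathbf u^T$ in the positions of $D$ and $\mathbf u\mathbf u^T$ in those of $I\setminus D$. Put $m=N-|T|-|I|+1$. Counting injective tuples shows that applying $\mathbf u\mathbf u^T$ in any $j$ positions of $\eta_{I,T}$ leaves squared norm

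$$N^{-j}m(m+1)\cdots(m+j-1)=\mathbb E(\Gamma/N)^j,$$

where $\Gamma$ is a sum of $m$ independent standard exponential variables. Bernstein's inequality gives $\|\Gamma-m\|_{L^j}\le C(\sqrt{jm}+j)$, and $|N-m|\le k$. Dropping the projections in $I\setminus D$ and expanding those in $D$, we obtain

$$\|\eta_{I,T,D}\|^2\le\mathbb E(1-\Gamma/N)^{|D|}\le(C\rho)^{|D|/2}.$$

Now discard the terms with $|D|\ge k/20$. For fixed $(I,D)$ they are orthogonal as $T$ varies, and there are at most $3^k$ pairs $(I,D)$. Their sum therefore has norm at most $3^k(C\rho)^{k/80}$. Together with (4), this gives

$$\psi=\sum_\iota\psi_\iota+\zeta,\qquad\sum_\iota\|\psi_\iota\|^2\le1,\qquad\|\zeta\|\le(C\rho)^{k/160}, \tag{5}$$

where $\iota=(I,T,D)$ and $\psi_\iota=\xi_{I,T}\otimes\eta_{I,T,D}$. The number of terms is at most

$$R=3^k\sum_{v\le0.35k}\binom Nv\le C^k\rho^{-0.35k}.$$

*Step 3: the uncertainty principle.* Decompose $\psi'$ in the same way. Each $\psi_\iota$ lies in a tensor product of subspaces whose factors outside $D$ all equal $\mathcal E_T$. At least $0.9k$ positions lie outside $D\cup D'$, and $\beta_k(\mathbf V)\le1$. Hence

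$$|\langle\psi'_{\iota'},\mathbf V^{\otimes k}\psi_\iota\rangle|\le\beta_k(\mathbf V)^{0.9k}\|\psi'_{\iota'}\|\,\|\psi_\iota\|.$$

The sum over $\iota,\iota'$ is at most

$$R\,\beta_k(\mathbf V)^{0.9k}\le C^k\rho^{(0.405-0.35)k}.$$

Adding the errors from (5) completes the proof. $\square$

## 3. PERFORMANCE ANALYSIS

We use the same properties of the transform as [4]. Namely, $\mathbf F$ is a real orthogonal matrix with

$$\mathbf F\mathbf u=\mathbf e_1,\qquad\max_{i,j}|\mathbf F_{ij}|\le\sqrt{c_0/N}. \tag{6}$$

The WHT, the type-II cosine transform and the Hartley transform (a real form of the FFT) satisfy (6) with $c_0\le2$. From now on, $C$ denotes a constant that depends only on $c_0$ and may change between lines. We assume that $N$ is sufficiently large in terms of $c_0$.

For $1\le d\le N$, let $\mathcal S_d=\{\mathbf Y\in\mathbb R^{N\times d}:\mathbf Y^T\mathbf Y=\mathrm{Id}\}$. Its uniform probability measure $\nu$ is the law of $\mathbf O\mathbf X$ for any $\mathbf X\in\mathcal S_d$. Write

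$$\Lambda(t,d)=1+\frac{\log d}{\log(N/t)}.$$

**Theorem 2.** *There are an absolute constant $C_1$ and a constant $c_1=c_1(c_0)\in(0,1)$ for which the operator $\mathbf U$ in (1) has the following properties.*

*(i) Suppose that $\mathbf F$ satisfies (6) and $L\ge C_1$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-1/N$ such that the following holds. Whenever $1\le t\le c_1N$, $L\ge C_1\Lambda(t,d)$ and $\mathbf X\in\mathcal S_d$, there is a function $h$ on $\mathcal S_d$ with $\sup|h-1|\le1/N$ and*

$$\mathbb E[p(\mathbf U\mathbf X)\mid\mathcal G]=\int p\,h\,d\nu \tag{7}$$

*for every polynomial $p$ of degree at most $t$. The event $\mathcal G$ does not depend on $t$, $d$ or $\mathbf X$.*

*(ii) Let $\mathbf F$ be any orthogonal matrix, let $L\ge1$, and let $2\le t\le N/\log N$ be even. Suppose that for some $\mathbf X\in\mathcal S_d$ and some event $\mathcal G$ of probability at least $1-1/N$, every nonnegative polynomial of degree at most $t$ satisfies $\mathbb E[p(\mathbf U\mathbf X)\mid\mathcal G]\le2\int p\,d\nu$. Then $L\ge\Lambda(t,d)/9$.*

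Part (i) implies (2), after expressing the columns of a general $\mathbf X$ in an orthonormal basis. To prove it, we show that a bounded number of rounds satisfies the hypothesis of Theorem 1.

The first lemma gives short descriptions of the level sets of a transformed sparse vector. It combines the coding of a function by the mistakes of a learning rule, as in [16], with the use of many scales, as in [17]. For $\mathbf G\in\{\mathbf F,\mathbf F^T\}$ and $\mathbf z\in\mathbb Z^N$, put

$$\Psi(\theta)=\tfrac16\sqrt{N/c_0}\,\|\mathbf G^T\theta\|_4^2,\qquad A_{\mathbf G}(\mathbf z)=\{s:|\partial_s\Psi(\mathbf z)|\ge2\}.$$

**Lemma 2.** *Let $\mathbf f=\mathbf G\mathbf x$, where $\mathbf x$ is a unit vector with at most $w$ nonzero entries. There are $\mathbf z_0,\mathbf z_1,\ldots\in\mathbb Z^N$ such that*

$$\{s:|f_s|\ge3\cdot2^{-j}\}\subset A_{\mathbf G}(\mathbf z_j)\subset\{s:|f_s|\ge2^{-j}\},\qquad\sum_{j\ge0}4^{-j}\|\mathbf z_j\|_1\le6\sqrt{c_0w/N}.$$

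*Proof.* The function $\frac12\|\cdot\|_4^2$ is 3-smooth with respect to $\|\cdot\|_4$, and $\|\mathbf G^T\mathbf e_s\|_4^2\le\sqrt{c_0/N}$. Hence

$$\Psi(\theta+a\mathbf e_s)\le\Psi(\theta)+a\,\partial_s\Psi(\theta)+a^2/2.$$

Hölder's inequality gives $\langle\theta,\mathbf f\rangle\le w^{1/4}\|\mathbf G^T\theta\|_4$. Consequently, the objective $\langle\theta,\mathbf f\rangle-\Psi(\theta)$ never exceeds $\frac32\sqrt{c_0w/N}$.

Start at $\theta=0$ and run stages $j=0,1,\dots$. In stage $j$, as long as some $s$ has $|f_s-\partial_s\Psi(\theta)|>2^{-j}$, add $\pm2^{-j}\mathbf e_s$ to $\theta$, using the sign of that difference. Each step increases the objective by at least $4^{-j}/2$. Thus the numbers $n_j$ of steps satisfy $\sum_jn_j4^{-j}\le3\sqrt{c_0w/N}$.

Let $\mathbf z_j=2^j\theta$ at the end of stage $j$. Since $\nabla\Psi$ is homogeneous of degree one, $\|2^j\mathbf f-\nabla\Psi(\mathbf z_j)\|_\infty\le1$, which gives the inclusions. The last bound follows by summing $\|\mathbf z_j\|_1\le\sum_{i\le j}2^{j-i}n_i$. $\square$

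We next obtain a weak uncertainty principle by separating light and heavy entries, in the manner of [18]. Put $\mathbf g=\mathbf F^T\mathbf u$. Since $\mathbf g$ is a unit vector,

$$\mathbb P\{|\langle\mathbf g,\mathbf P\mathbf e_1\rangle|>N^{-1/4}\}\le N^{-1/2}. \tag{8}$$

**Lemma 3.** *With probability at least $1-2N^{-1/2}$, we have $\beta_w(\mathbf F\bar{\mathbf P}\mathbf F)\le C(w/N)^{1/12}$ for all $1\le w\le N$.*

*Proof. Step 1: overlaps of level sets.* Let $\mathcal A$ consist of the nonempty sets $A_{\mathbf F}(\mathbf z)$. Give each such set the cost $\kappa(A)=\min\|\mathbf z\|_1\ge1$, where the minimum is over its representations. Let $\mathcal B$ consist of the sets $A_{\mathbf F^T}(\mathbf z)$, with the analogous cost, and the at most $N+1$ sets $\{s:|g_s|\ge\tau\}$, with cost zero.

We claim that, with probability at least $1-N^{-3}$, all $A\in\mathcal A$ and $B\in\mathcal B$ satisfy

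$$|\pi(A)\cap B|\le12\big(\kappa(A)+\kappa(B)\big)+12\,a^{4/3}N^{-1/3},\qquad a=|A|+|B|. \tag{9}$$

Suppose that (9) fails and its left side equals $m$. Then $13\le m\le N$, both costs are at most $m/12$, and $a^2\le(m/12)^{3/2}N^{1/2}$. For real $s\in[1,N]$, at most $(3eN/s)^s$ integer vectors have $\ell_1$ norm at most $s$. So there are at most $(36eN/m)^{m/4}$ pairs to consider. Each of them satisfies

$$\mathbb P\{|\pi(A)\cap B|\ge m\}\le\binom{|A|}m\left(\frac{|B|}N\right)^m\le\left(\frac{ea^2}{mN}\right)^m\le\left(\frac e{12^{3/2}}\sqrt{\frac mN}\right)^m.$$

The failure probability is at most $\sum_{m=13}^N4^{-m}(m/N)^{m/4}\le N^{-3}$, as claimed.

*Step 2: heavy entries.* The lemma is trivial for $w>N/2$. Let $\alpha=w/N\le1/2$, and choose $j_0$ with $4^{j_0}\le\sqrt\alpha N<4^{j_0+1}$. Take $\mathbf f=\mathbf F\mathbf x$, and take either $\mathbf f'=\mathbf F^T\mathbf y$ or $\mathbf f'=\mathbf g$, where $\mathbf x,\mathbf y$ are $w$-sparse unit vectors. Write $\mathbf f=\mathbf f_h+\mathbf f_l$, where $\mathbf f_h$ keeps the entries of modulus at least $3\cdot2^{-j_0}$. Split $\mathbf f'$ likewise.

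Let $A_i$ and $B_j$ be the sets that Lemma 2 gives for $\mathbf f$ and $\mathbf f'$. If $\mathbf f'=\mathbf g$, use $B_j=\{s:|g_s|\ge2^{-j}\}$. Empty sets have cost zero. We have $|A_i|\le4^i$ and $\sum_i4^{-i}|A_i|\le4/3$, and the same holds for the $B_j$. Moreover,

$$|\langle\mathbf f'_h,\mathbf P\mathbf f_h\rangle|\le36\sum_{i,j\le j_0}2^{-i-j}|\pi(A_i)\cap B_j|.$$

Fix an integer $H\ge0$. For $j>i+H$, bound the overlap by $|A_i|$, and for $i>j+H$, bound it by $|B_j|$. These terms contribute at most $C2^{-H}$. For $|i-j|\le H$, use (9), in which $a^{4/3}N^{-1/3}\le2\alpha^{1/6}a$. By Lemma 2, these terms contribute at most $C2^H(\alpha^{1/2}+\alpha^{1/6})$.

Choose $2^H$ within a factor two of $\alpha^{-1/12}$. Both heavy parts have at most $\sqrt\alpha N$ nonzero entries, so $|\langle\mathbf f'_h,\mathbf u\rangle\langle\mathbf u,\mathbf f_h\rangle|\le\sqrt\alpha$. Hence

$$|\langle\mathbf f'_h,\bar{\mathbf P}\mathbf f_h\rangle|\le C\alpha^{1/12}.$$

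*Step 3: light entries.* Choose a $1/4$-net of the unit sphere on each support of size $w$. Together these nets have at most $(9e/\alpha)^w$ points. The light parts have entries of modulus at most $6(\sqrt\alpha N)^{-1/2}$. By Lemma 1 and a union bound, with failure probability at most $N^{-3}$, all net points satisfy

$$|\langle\mathbf f',\bar{\mathbf P}\mathbf f_l\rangle|+|\langle\mathbf f'_l,\bar{\mathbf P}\mathbf f_h\rangle|\le C\alpha^{1/4}\sqrt{\log(9e/\alpha)}\le C\alpha^{1/12}.$$

Passing from the nets to the spheres costs a factor two for a bilinear form. Thus $|\langle\mathbf f',\bar{\mathbf P}\mathbf f\rangle|\le C\alpha^{1/12}$ for all $\mathbf f,\mathbf f'$ of Step 2.

Finally, a unit vector in $\mathcal E_T$ with $|T|\le N/2$ is the sum of a vector supported on $T$ and a multiple of $\mathbf u$, each of norm at most $\sqrt2$. It remains to treat $\mathbf f=\mathbf F\mathbf u=\mathbf e_1$. For a $w$-sparse unit vector $\mathbf y$,

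$$|\langle\mathbf F^T\mathbf y,\bar{\mathbf P}\mathbf e_1\rangle|\le2\|\mathbf F^T\mathbf y\|_\infty\le2\sqrt{c_0\alpha}.$$

Outside the event in (8), we also have $|\langle\mathbf g,\bar{\mathbf P}\mathbf e_1\rangle|\le2N^{-1/4}\le2\alpha^{1/12}$. Only the net argument needs a union bound over $w$, so the total failure probability is at most $2N^{-1/2}$. $\square$

Further rounds improve the exponent and remove the centering. We follow the largest coordinates from round to round; related decompositions appear in [5, 6].

**Lemma 4.** *Let $\mathbf V$ be the product of $434$ copies of $\mathbf F$, separated by $433$ independent uniform permutation matrices. There is $K=K(c_0)$ such that, with probability at least $1-N^{-1/3}$,*

$$\beta_v(\mathbf V)\le K(v/N)^{0.45}\qquad\text{for all }1\le v\le N. \tag{10}$$

*Proof.* Write $\mathbf V=\mathbf W_{217}\mathbf P_{216}\mathbf W_{216}\cdots\mathbf P_1\mathbf W_1$, where

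$$\mathbf W_j=\mathbf F\mathbf P'_j\mathbf F=\mathbf F\bar{\mathbf P}'_j\mathbf F+\mathbf e_1\mathbf g^T.$$

Fix all the $\mathbf P'_j$ so that they satisfy Lemma 3. Let $\alpha=v/N$ and $w=\lceil\alpha^{1/20}N\rceil\ge v$. Then $\beta_w(\mathbf F\bar{\mathbf P}'_j\mathbf F)\le\beta:=C\alpha^{1/240}$, and we may assume $\beta\ge N^{-1/4}$.

Fix unit vectors $\mathbf x,\mathbf y$ as in the definition of $\beta_v$. Set $\mathbf x_0=\mathbf x$ and $\mathbf P_0=\mathrm{Id}$. For $1\le j\le216$, let $T_j$ consist of the index 1 and the positions of the $w-1$ entries of $\mathbf W_j\mathbf P_{j-1}\mathbf x_{j-1}$ that are largest in modulus. Split

$$\mathbf W_j\mathbf P_{j-1}\mathbf x_{j-1}=\mathbf x_j+\mathbf r_j,\qquad\mathbf x_j\in\mathcal E_{T_j},\quad\mathbf r_j\perp\mathcal E_{T_j}.$$

The projection onto $\mathcal E_{T_j}$ replaces the entries outside $T_j$ by their average. Therefore $\|\mathbf x_j\|\le\|\mathbf x_{j-1}\|$, $\mathbf r_j\perp\mathbf u$ and $\|\mathbf r_j\|_\infty\le2/\sqrt w$. Expanding the recursion gives

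$$|\langle\mathbf y,\mathbf V\mathbf x\rangle|\le\|\mathbf x_{216}\|+\sum_{j=1}^{216}|\langle\mathbf y_j,\bar{\mathbf P}_j\mathbf r_j\rangle|, \tag{11}$$

where $\mathbf y_j$ is the unit vector obtained by applying to $\mathbf y$ the transpose of the product to the left of $\mathbf P_j$.

Suppose that $|\langle\mathbf g,\mathbf P_j\mathbf e_1\rangle|\le N^{-1/4}$ for all $j\ge1$. This event does not depend on $v$, $\mathbf x$ or $\mathbf y$. We can write $\mathbf x_j=\mathbf x'_j+a_j\mathbf e_1$, where $a_j=\langle\mathbf g,\mathbf P_{j-1}\mathbf x_{j-1}\rangle$ and $\|\mathbf x'_j\|\le\beta\|\mathbf x_{j-1}\|$. It follows that

$$|a_{j+1}|\le\|\mathbf x'_j\|+N^{-1/4}|a_j|\le2\beta\|\mathbf x_{j-1}\|.$$

Hence $\|\mathbf x_{j+1}\|\le3\beta\|\mathbf x_{j-1}\|$, and $\|\mathbf x_{216}\|\le(3\beta)^{108}\le C\alpha^{0.45}$.

We bound the sum in (11) without conditioning on that event. The pair $(\mathbf y_j,\mathbf r_j)$ is independent of $\mathbf P_j$. By Lemma 1, each summand exceeds $s$ with probability at most $2e^{-ws^2/32}$. Take $1/4$-nets of the unit spheres of all $\mathcal E_T$ with $|T|=v$, with at most $(81e/\alpha)^v$ points in total. With failure probability at most $N^{-3}$, the sum is at most

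$$C\alpha^{0.475}\sqrt{\log(81e/\alpha)}\le C\alpha^{0.45}$$

for all pairs of net points. Passing to the spheres proves (10). By Lemma 3, (8) and a union bound over $v$, the total failure probability is $O(N^{-1/2})$. $\square$

*Proof of Theorem 2(i).* Put $\ell=434$ and $r=\lfloor(L-1)/\ell\rfloor$. Group the factors of $\mathbf U$ as

$$\mathbf U=\mathbf R\,\mathbf P_{r\ell+1}\mathbf V_r\cdots\mathbf P_{\ell+1}\mathbf V_1\mathbf P_1,$$

where the $\mathbf V_i$ are independent copies of the matrix in Lemma 4 and $\mathbf R$ collects the remaining factors. Let $\mathcal G$ be the event that at least half of the $\mathbf V_i$ satisfy (10). For $r\ge12$, we have $\mathbb P(\mathcal G^c)\le2^rN^{-r/6}\le1/N$.

Choose $c_1\le1/(2e)$ so small that the bound in Theorem 1 is at most $(k/N)^{k/320}$ for $k\le c_1N$. The displayed permutations are independent of $\mathcal G$. Averaging over them and using $\Pi^2=\Pi$ gives

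$$\theta_k:=\big\|\mathbb E[\mathbf U^{\otimes k}\mid\mathcal G]\,|_{\mathcal T_k}\big\|\le(k/N)^{rk/640},\qquad1\le k\le c_1N. \tag{12}$$

Let $\mathcal P_k\subset L^2(\nu)$ be the space of polynomials of degree at most $k$, and let $\mathcal H_k=\mathcal P_k\ominus\mathcal P_{k-1}$. Its dimension satisfies

$$D_k\le\binom{Nd+k-1}k\le(2eNd/k)^k.$$

Modulo $\mathcal P_{k-1}$, this space is spanned by the functions $\langle\psi,\mathbf Y\mathbf e_{j_1}\otimes\cdots\otimes\mathbf Y\mathbf e_{j_k}\rangle$. The orthogonal complement of $\mathcal T_k$ is spanned by tensors with a factor $\sum_i\mathbf e_i\otimes\mathbf e_i$ in two positions. Such tensors give functions in $\mathcal P_{k-2}$, because $\mathbf Y^T\mathbf Y=\mathrm{Id}$.

So $\mathcal H_k$, as a representation of the orthogonal group, is a quotient of a direct sum of copies of $\mathcal T_k$. It is therefore orthogonally equivalent to a subrepresentation of that sum. In particular, the operator

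$$(\mathcal Mf)(\mathbf Y)=\mathbb E[f(\mathbf U\mathbf Y)\mid\mathcal G]$$

has norm at most $\theta_k$ on $\mathcal H_k$.

The sum of the squares of an orthonormal basis of $\mathcal H_k$ is invariant under the orthogonal group, so it equals the constant $D_k$. Hence $\|f\|_\infty\le\sqrt{D_k}\|f\|_{L^2}$ on $\mathcal H_k$. The functional $f\mapsto(\mathcal Mf)(\mathbf X)$ is thus represented by some $h_k\in\mathcal H_k$ with

$$\|h_k\|_{L^2}\le\sqrt{D_k}\,\theta_k,\qquad\|h_k\|_\infty\le D_k\theta_k.$$

Then $h=1+\sum_{k=1}^th_k$ satisfies (7).

Take $C_1=2\cdot10^6$, so that $r/640\ge4+\log d/\log(N/t)$. For $k\le t$, inequality (12) gives

$$D_k\theta_k\le\big(2e(k/N)^3\big)^k\le(k/N)^{2k}\le N^{-2}.$$

Summing over $k$ yields $\sup|h-1|\le1/N$. $\square$

For the converse, we use a standard consequence of concentration on the orthogonal group [19, Chapter 5]. For every $N\times d$ matrix $\Xi$ and $t\ge1$,

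$$\|\langle\Xi,\mathbf Y\rangle\|_{L^t(\nu)}\le C\sqrt{t/N}\,\|\Xi\|_F, \tag{13}$$

where the inner product is the Frobenius one and $C$ is absolute.

*Proof of Theorem 2(ii).* If $t<\log N$, then $\Lambda(t,d)\le3$ and there is nothing to prove. Otherwise, put $s=\lfloor t/\log N\rfloor$ and $a=s/(N-1)$.

Choose a uniform $s$-subset of $[N]$, and then a uniform permutation that fixes it pointwise. The resulting law has a density $\varphi_0\le N^s$ with respect to the uniform law. Its mean matrix is $a\,\mathrm{Id}+(1-a)\mathbf u\mathbf u^T$, by symmetry and because the expected number of fixed points is $s+1$. With $t'=t/(t-1)$, the function $\varphi=\varphi_0-(1-a)$ satisfies

$$\mathbb E\,\varphi(\mathbf P)\mathbf P=a\,\mathrm{Id},\qquad\|\varphi\|_{L^1}\le2,\qquad\|\varphi\|_{L^{t'}}\le N^{s/t}+1\le4.$$

Let $(\mathbf U',\mathcal G')$ be an independent copy of $(\mathbf U,\mathcal G)$. Set

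$$Z=\langle\mathbf U'\mathbf X,\mathbf U\mathbf X\rangle,\qquad W=\prod_{j=1}^L\varphi(\mathbf P_j^T\mathbf P'_j).$$

Averaging over the $\mathbf P'_j$ gives $\mathbb E\,WZ=a^Ld$. Given either sequence of permutations, the matrices $\mathbf P_j^T\mathbf P'_j$ are independent and uniform. Since $|Z|\le d$, the complement of $\mathcal G\cap\mathcal G'$ contributes at most $2^{L+1}d/N$ to $\mathbb E\,WZ$. On $\mathcal G\cap\mathcal G'$, use Hölder's inequality, the hypothesis and (13). This gives

$$a^Ld\le2^{L+1}d/N+C4^L\sqrt{td/N}\le C'4^L\sqrt{td/N}.$$

For large $N$, it follows that $(4/a)^L\ge(Nd/t)^{1/3}$. Since $4/a\le8N(\log N)/t\le(N/t)^3$, we conclude that $9L\ge\Lambda(t,d)$. $\square$

The event $\mathcal G$ is necessary. Let $\mathbf F$ be the WHT with $N=4^n$, and let $\mathbf x$ be the normalized indicator of an $n$-dimensional subspace of $\mathbb F_2^{2n}$. Then $\mathbf y=\mathbf F\mathbf x$ is also the normalized indicator of $\sqrt N$ points. With probability at least $N^{-L\sqrt N}$, every permutation carries the current vector to $\mathbf x$, so that $\mathbf U\mathbf x=\mathbf y$. On the other hand, $\mathbb E\langle\mathbf y,\mathbf O\mathbf x\rangle^t\le(t/N)^{t/2}$ for even $t$. Without conditioning, (2) would therefore fail for bounded $L$ and $t\approx N^{0.6}$.

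As for complexity, a round with a fast transform takes $O(N\log N)$ operations. Theorem 2(i) gives the following costs.

| Vectors $d$ | Degree $t$ | Rounds | Operations |
|---|---|---|---|
| $O(1)$ | $c_1N$ | $O(1)$ | $O(N\log N)$ |
| $N$ | $N^{1-\gamma}$, $\gamma$ fixed | $O(1/\gamma)$ | $O(\gamma^{-1}N\log N)$ |
| $N$ | $c_1N$ | $O(\log N)$ | $O(N\log^2N)$ |

## 4. APPLICATIONS

We illustrate Theorem 2(i) with three consequences. Throughout, $\mathbf F$ satisfies (6) and $N$ is sufficiently large.

*Application 1: distance preservation.* A bounded number of rounds reproduces the tail bound of [2], including the constant in its exponent. The number of points is limited only by $M\le N$.

**Corollary 1.** *Let $L\ge C_1$, $M\le N$ and $0<\epsilon\le c_1/4$. Every unit vector $\mathbf x$ satisfies*

$$\mathbb P\big\{|\|\Phi\mathbf x\|^2-1|\ge\epsilon\mid\mathcal G\big\}\le2(1+1/N)\,e^{-\frac M2(\epsilon-\log(1+\epsilon))}.$$

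*If $M\ge6\log Q/(\epsilon-\log(1+\epsilon))$, then $\Phi$ preserves all squared distances among any $Q$ fixed points within a factor $1\pm\epsilon$, with probability at least $1-2/Q-1/N$.*

*Proof.* Take $d=1$ and $Z=\|\mathbf S\mathbf Y\|^2$. Under $\nu$, this is a beta variable, and

$$\mathbb EZ^j=\prod_{i=0}^{j-1}\frac{M+2i}{N+2i},\qquad\mathbb E(1-Z)^j=\prod_{i=0}^{j-1}\left(1-\frac M{N+2i}\right).$$

For the upper tail, apply (7) and Markov's inequality to $Z^j$, with $j=\lceil\epsilon M/2\rceil$. Apart from the factor $1+1/N$, the logarithm of the bound is at most

$$\int_0^{\epsilon M/2}\log\frac{1+2s/M}{1+\epsilon}\,ds=-\frac M2\big(\epsilon-\log(1+\epsilon)\big).$$

For the lower tail, use $(1-Z)^j$ with $j=\lceil b\rceil$ and $b=\epsilon N/(2-2\epsilon)$. The corresponding logarithm is at most

$$-\int_0^b\left(\frac M{N+2s}-\frac{(1-\epsilon)M}N\right)ds=\frac M2\big(\epsilon+\log(1-\epsilon)\big),$$

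which is smaller. Both polynomials have degree at most $c_1N$. A union bound over the pairs of points finishes the proof. $\square$

*Application 2: secrecy.* The permutations can serve as a secret key, as suggested in [4]. With added noise, the projected data then reveal essentially only their inner products, even to an observer with unlimited computing power.

**Corollary 2.** *Let $t\le c_1N$ be even, $L\ge C_1\Lambda(t,d)$ and $0<\sigma\le1$. Suppose that $\sigma^2t\ge C_2Md\log N$, where $C_2$ is a large absolute constant. Let $\mathbf X\in\mathbb R^{N\times d}$ be fixed with $\|\mathbf X\|\le1$, and let $\mathbf Z$ be an independent $M\times d$ standard Gaussian matrix. Then the laws of*

$$\sqrt N\,\mathbf S\mathbf U\mathbf X+\sigma\mathbf Z\qquad\text{and}\qquad\sqrt N\,\mathbf S\mathbf O\mathbf X+\sigma\mathbf Z$$

*are within $3/N$ in total variation. The second law depends on $\mathbf X$ only through $\mathbf X^T\mathbf X$.*

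*Proof.* Write $\mathbf X=\mathbf X_0\mathbf R$ with $\mathbf X_0\in\mathcal S_d$ and $\|\mathbf R\|\le1$, and put $n=Md$. Let $\mu$ be the law of $\sqrt N\mathbf S\mathbf U\mathbf X$ given $\mathcal G$. Let $\mu'$ be the law of $\sqrt N\mathbf S\mathbf Y\mathbf R$, where $\mathbf Y$ has law $h\,d\nu$. These two replacements cost at most $2/N$ in total variation.

By (7), $\mu$ and $\mu'$ have identical moments up to degree $t$. Taylor's formula and (13) show that their characteristic functions satisfy

$$|\hat\mu(\xi)-\hat\mu'(\xi)|\le(C\|\xi\|/\sqrt t)^t.$$

This is at most $e^{-t}$ when $\|\xi\|^2\le c't$, for an absolute constant $c'\in(0,1]$. Elsewhere the difference is at most 2. By Plancherel's identity, the difference $\Delta$ between the two densities after adding noise satisfies

$$\|\Delta\|_{L^2}^2\le4\sigma^{-n}e^{-c'\sigma^2t/2}.$$

Each noisy coordinate has second moment at most 3, and $n\le N$. Hence each law has mass at most $3N^{-3}$ outside $[-N^2,N^2]^n$. Inside this cube, $\int|\Delta|\le(2N^2)^{n/2}\|\Delta\|_{L^2}$. Since $\sigma\ge N^{-1/2}$, this is at most $1/N$ when $C_2$ is large. $\square$

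For example, $O(1/\gamma)$ rounds and noise level $\sigma=N^{-\gamma}$ suffice for any $Md\le N^{1-4\gamma}$, with $\gamma>0$ fixed.

*Application 3: the proposal of Ji, Liu and Song.*

**Corollary 3.** *Let $2q\le c_1N$ and $L\ge C_1\Lambda(2q,N)$. Consider a quantum algorithm that makes $q$ adaptive queries to a matrix, its inverse or their controlled versions. Its acceptance probabilities for $\mathbf U$ and for $\mathbf O$ differ by at most $2/N$.*

*Proof.* As in the polynomial method [20], the acceptance probability is a polynomial of degree at most $2q$ in the matrix entries, because the inverse is the transpose. It takes values in $[0,1]$ on the orthogonal group. Apply (7) with $\mathbf X=\mathrm{Id}$, and add $\mathbb P(\mathcal G^c)$. $\square$

Thus $O(1/\gamma)$ rounds of the permutation–WHT construction of [10], with uniform permutations, withstand $N^{1-\gamma}$ queries. The orthogonal group is the appropriate comparison, since real matrices can be distinguished from complex Haar unitaries [21].

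## 5. CONCLUSIONS

For transforms satisfying (6), repeated scrambling matches the Haar moments of degree $t\le c_1N$ on $d$ vectors after $O(1+\log d/\log(N/t))$ rounds, conditionally on one event of high probability. This count is optimal up to a constant for even $t\le N/\log N$. The proof rests on the fact that a traceless permutation-invariant tensor is close to a sum of pieces involving few coordinates, so an uncertainty principle controls all of these moments.

Our constants are far too large for practice, and the argument does not address the single-round conjecture of [4]. The optimal number of rounds for many vectors and $t>N/\log N$ also remains open.
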